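\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\II}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\mR}{m^{\sf Reg}}
\newcommand{\cR}{c^{\sf Reg}}
\newcommand{\Diag}{{\sf Diag}}
\newcommand{\vect}{{\sf vec}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf Conditional Lower Bounds for Computing Structured Condition
Numbers of the Toeplitz Tikhonov Regularization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We study how accurate a fast estimator of the structured
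condition numbers of Tikhonov regularization can be, for real problems of
order $n$ in standard form. Toeplitz problems are constructed whose mixed
and componentwise condition numbers encode the infinity norm of a low rank
matrix. Assume that the maximum inner product problem has no truly
subquadratic algorithm, as follows from the orthogonal vectors hypothesis.
Then, for each fixed rational parameter $\lambda>0$ and each
$0<\theta\le1$, computing either number to relative accuracy $n^{-\theta}$
takes time $n^{1+\theta-o(1)}$ for Toeplitz or Hankel matrices. This holds
for randomized algorithms and after any polynomial time preprocessing of the
matrix. For $\theta=1$ it matches the cost of exact evaluation. The
componentwise bound holds even for well-conditioned triangular Toeplitz
matrices, for which $O(n\log n)$ operations suffice when $\lambda=0$. In
contrast, after preprocessing, both numbers can be computed exactly in
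$O(n^{7/4}\log^2n)$ operations for Cauchy matrices with distinct nodes.
\end{quote}

{\small {\bf Keywords:} Tikhonov regularization, Toeplitz matrix, structured
condition number, condition estimation, lower bound, maximum inner product.

{\bf AMS Subject Classification:} 15A12, 15B05, 65F22, 65F35, 68Q17.}

\section{Introduction}

Given $A\in\R^{n\times n}$, $b\in\R^n$ and $\lambda>0$, the Tikhonov
regularization problem in standard form is
\begin{equation}\label{tik}
\min_x\left\{\|Ax-b\|_2^2+\lambda^2\|x\|_2^2\right\}.
\end{equation}
Its solution and residual are
\[
x=PA^\top b,\qquad r=b-Ax,\qquad\text{where}\quad P=(A^\top A+\lambda^2I)^{-1}.
\]
We also allow $\lambda=0$ when $A$ is nonsingular. If $A$ is a Toeplitz
matrix, then the problem has only $3n-1$ data and can be solved in nearly
linear time; see Turnes, Balcan and Romberg \cite{TBR}. Eld\'en \cite{Elden}
studied the triangular Toeplitz case, which arises from Volterra convolution
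equations.

The sensitivity of $x$ to relative errors in these data is measured by the
structured mixed and componentwise condition numbers. For linear systems they
were investigated in \cite{GK,HH,Rump}. Chu et al.\ \cite{CLTW} found the
unstructured condition numbers of the Tikhonov regularization. Diao, Wei and
Qiao \cite{DWQ} derived the structured ones for Toeplitz, Hankel, Vandermonde
and Cauchy matrices. Their mixed and componentwise formulas contain on the
order of $n^2$ absolute values. They therefore proposed estimators, based on
the power method \cite{Hager} and on small sample statistical condition
estimation (SCE) \cite{KL}, which reuse a generalized singular value
decomposition (GSVD) and take a few products with the derivative of $x$. For
a Toeplitz matrix each such product can be done in $O(n\log n)$ operations.
One may thus hope for a better formula, or a better iteration, that delivers
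the condition numbers as fast as the solution.

The closest earlier lower bound that we know is due to Demmel, Diament and
Malajovich \cite{DDM}. They showed that guaranteed condition estimation for
dense matrices is at least as hard as testing whether a matrix product is
zero. That result does not apply to Toeplitz data. It also places no
restriction on randomized estimators, since the test has a randomized
algorithm whose cost is linear in the input size. Reductions from orthogonal
vectors \cite{Williams} have been used for other numerical tasks at high
accuracy, for instance for kernel methods \cite{BIS}, where the vectors are
simply the input points. For \eqref{tik} the difficulty is to make the
derivative of a scalar Toeplitz problem display all the inner products of two
prescribed lists of vectors, and to prevent its other entries from hiding
them.

In this paper we give such a construction (Theorems \ref{th:exact} and
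\ref{th:reg}), and deduce lower bounds that apply to every algorithm
(Theorem \ref{th:lower}). The construction and the reduction are
unconditional. The time bounds rest on Hypothesis \ref{hyp}, which says that
the maximum inner product problem has no truly subquadratic algorithm. They
allow randomization and any polynomial time preprocessing of $A$, such as a
GSVD. Table \ref{tab} compares them with the upper bounds proved below.

\begin{table}[ht]\centering\small
\caption{Cost of relative accuracy $n^{-\theta}$, $0<\theta\le1$, after
preprocessing $A$, up to factors $n^{o(1)}$. The lower bounds assume
Hypothesis \ref{hyp}. Except in the third row, $\lambda>0$ is a fixed
rational number.}\label{tab}
\begin{tabular}{||l|l|c|c||}\hline
Matrix & Condition number & Lower & Upper\\ \hline\hline
Toeplitz, Hankel & mixed, componentwise & $n^{1+\theta}$ & $n^{\min\{1+2\theta,2\}}$\\
triangular Toeplitz & componentwise & $n^{1+\theta}$ & $n^{\min\{1+2\theta,2\}}$\\
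triangular Toeplitz, $\lambda=0$ & mixed, componentwise & & $n$ (exact)\\
Toeplitz, Hankel & normwise & & $n^{1+\theta/2}$\\
Cauchy, distinct nodes & mixed, componentwise & & $n^{7/4}$ (exact)\\
Vandermonde, nodes in $[-1,1]$, & mixed, componentwise & & $n$\\
\quad $\|b\|_2\le n^{O(1)}\min_i|x_i|$ & & &\\ \hline
\end{tabular}
\end{table}

Under the hypothesis, then, obtaining $\log_2n$ correct bits in the Toeplitz
case costs essentially as much as evaluating every term of the formulas in
\cite{DWQ}. For triangular Toeplitz matrices this cost is created by the
regularization itself. The bounds concern accurate values only: estimates
within a constant factor take nearly linear time.

Vectors in $\R^n$ are indexed from $0$ to $n-1$ and are extended by zero to
the other integers. The unit vectors are $e_k$, the vector of ones is $\one$,
and $\Diag(v)$ is the diagonal matrix with diagonal $v$. Absolute values,
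quotients and inequalities of arrays are taken entrywise. For a matrix,
$\|\cdot\|_\infty$ is the largest absolute row sum and $\|\vect(\cdot)\|_1$
is the sum of the moduli of all entries.

Section \ref{sec:prelim} recalls the condition numbers and fixes the model of
computation. Section \ref{sec:linear} contains the construction and the lower
bounds. Cauchy and Vandermonde matrices are treated in Section
\ref{sec:nonlinear}, and SCE in Section \ref{sec:sce}. We close with the
questions that remain open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Structured condition numbers}

Call $\omega$ a \emph{datum} if it is a parameter of the structured matrix
$A$ or an entry of $b$. Let $J$ be the matrix with one column
$\omega\,\partial x/\partial\omega$ for each datum, and put $\rho=|J|\one$.
The structured mixed and componentwise condition numbers of $x$ are
\cite{DWQ,GK}
\[
\mR(A,b)=\frac{\|\rho\|_\infty}{\|x\|_\infty},\qquad
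\cR(A,b)=\left\|\frac{\rho}{x}\right\|_\infty .
\]
They are defined when $x\ne0$ and when $x$ has no zero entry, respectively.
Since $x$ is linear in $b$, we have $\rho\ge|x|$, so both numbers are at
least $1$. In the notation of \cite{DWQ} this is the square case with
$L=M=I$. Lower bounds for this case apply also to the general problem.

Define the shift $S_t$ by $(S_tv)_i=v_{i-t}$, so that $S_t^\top=S_{-t}$. A
Toeplitz matrix is $A=\sum_{|t|<n}a_tS_t$, and its parameters are the $a_t$.

\begin{lemma}[{\cite[Lemma 3]{DWQ}}]\label{lem:J}
For a Toeplitz matrix, $\partial x/\partial a_t=P(S_{-t}r-A^\top S_tx)$ and
$\partial x/\partial b=PA^\top$. Hence
\begin{equation}\label{rho}
\rho=\sum_t|a_t|\,\bigl|P(S_{-t}r-A^\top S_tx)\bigr|+|PA^\top|\,|b| .
\end{equation}
\end{lemma}

Multiplying $A$ and $\lambda$ by the same positive number changes neither
condition number. The same is true of reversing the order of the rows of $A$
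and $b$, which turns Toeplitz structure into Hankel structure.

\subsection{Estimators and their cost}

An \emph{estimator} first receives $A$ and $\lambda$, and may work on them
for time $n^{O(1)}$. It then receives $b$. It has \emph{accuracy} $\e$ and
\emph{query time} $T(n)$ if, for every input, it returns within further time
$T(n)$ a number that has relative error at most $\e$ with probability at
least $2/3$.

Our upper bounds count real arithmetic operations, comparisons and random
numbers. Our reduction uses only rational numbers of $O(\log n)$ bits. It is
therefore valid both in this model and on a word RAM, with the following
hypothesis read in the same model as the estimator.

The \emph{maximum inner product} problem (Max-IP) is to decide, given two
lists $\mathcal P,\mathcal P'$ of $K$ vectors in $\{0,1\}^{d_0}$ and an
integer $1\le\tau\le d_0$, whether $p^\top p'\ge\tau$ for some
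$p\in\mathcal P$ and $p'\in\mathcal P'$.

\begin{hypothesis}\label{hyp}
For no $\delta>0$ can a randomized algorithm solve Max-IP in time
$O(K^{2-\delta}d_0^{O(1)})$.
\end{hypothesis}

\begin{remark}
The orthogonal vectors hypothesis makes the same assertion about the question
whether $p^\top p'=0$ for some pair. It implies Hypothesis \ref{hyp}, because
the inner product of $[\one-p;\one]$ and $[p';\one-p']$ is $d_0-p^\top p'$.
Several other conjectures of fine-grained complexity fell in 2026, and
subexponential algorithms for $k$-SAT have been reported; see the account in
\cite{AASW}. We therefore make no appeal to the strong exponential time
hypothesis. The orthogonal vectors hypothesis in the present form, with
polynomial dependence on the dimension, is still stated as a conjecture in
\cite[Conjecture 6]{FO}.
\end{remark}

The following fact is standard.

\begin{lemma}\label{lem:fast}
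Let $A$ be Toeplitz. After preprocessing, $x$, $r$, and the product of a
vector with the Jacobian of $x$, with $J$, or with their transposes, each
cost $O(n\log n)$ operations.
\end{lemma}

\begin{proof}
The matrix $P^{-1}-S_1P^{-1}S_1^\top$ has rank at most $4$. By the theorem of
Kailath, Kung and Morf \cite{KKM}, $P$ is then a sum of at most four products
of two triangular Toeplitz matrices, which we precompute. By Lemma
\ref{lem:J}, each task now consists of a bounded number of convolutions.
\end{proof}

\section{Linear Structures}\label{sec:linear}

We first realize a list of inner products as truncated convolutions. We then
turn these into condition numbers, and finally derive the bounds on
estimators.

\subsection{Truncated convolutions}\label{sec:gadget}

A shift $S_{-s}$ pushes part of a vector out of the index range. If the
shifted vector is then convolved with a second one, the result is a partial
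sum of a convolution. We give the two vectors nearly disjoint frequency
content, so that only the terms near the cut matter. The same phenomenon,
that a product of polynomials can be much smaller than its factors, underlies
the comparisons of structured and unstructured condition numbers in
\cite{BG,Rump}.

Let $U\in\{-1,1\}^{N\times d}$, and let $V\in[-1,1]^{N\times d}$ have entries
that are integer multiples of $1/(2d)$. For $0\le\mu<N$ let $u_{2\mu}$ be row
$\mu$ of $U$, and let $u_{2\mu+1}=-u_{2\mu}$. Put $u_\mu=0$ for
$\mu\notin[0,2N)$. Define $v_\nu$ from $V$ in the same way. Let $B$ be the
least integer with $4^B\ge2N$, and set
\[
D=(2B+2)d,\qquad n=36ND,\qquad s_\nu=(20N+\nu)D,\qquad t_\mu=(32N+\mu)D .
\]
Thus $n=O(Nd\log 2N)$. Cut the index range into six segments
$I_k=[kn/6,(k+1)n/6)$, $0\le k\le5$. Every integer has exactly one
representation
\begin{equation}\label{rep}
\ell D+qd+j,\qquad \ell\in\Z,\quad -B-1\le q\le B,\quad 0\le j<d,
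\end{equation}
and it is nonnegative if and only if $\ell\ge1$, or $\ell=0$ and $q\ge0$.

Let $\varphi_q=4^{-B}\binom{2B}{B+q}$, which is zero for $|q|>B$. With $q$
and $j$ as in \eqref{rep}, define
\[
h_{s_\nu+qd+j}=(-1)^q\varphi_q\,v_{\nu,j},\qquad
g_{t_\mu-qd-j}=\varphi_{q+1}\,u_{\mu,j}.
\]
Then $h$ is supported in $I_3$ and $g$ in $I_5$. Their entries have modulus
at most $1$, and $\|g\|_1,\|h\|_1\le2Nd$. Introduce the Toeplitz matrices
\[
G=\sum_tg_tS_t,\qquad W=w\sum_{\nu=-2N}^{4N-1}S_{-s_\nu},\qquad
w=\frac1{24N}.
\]
All the $s_\nu$ in this sum lie in $I_3$, and $\|W\|_\infty\le1/4$. We use
the following facts about supports.
\begin{itemize}
\item[(S1)] For $t\in I_5$, the shift $S_t$ maps vectors supported in $I_0$
into $I_5$ and annihilates those supported outside $I_0$.
\item[(S2)] For $s\in I_3$, the shift $S_{-s}$ maps $I_3$ into $I_0$ and
$I_5$ into $I_1\cup I_2$. It annihilates $I_0\cup I_1\cup I_2$, which
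contains the support of every vector in its range.
\end{itemize}
Finally, put $\II=\{t_0,t_2,\ldots,t_{2N-2}\}\subset I_5$ and
\begin{gather}
\sigma=w\sum_{\nu=-2N}^{4N-1}|GS_{-s_\nu}h|+|GW|\,|h|+|G|\,|Wh|,\label{sigma}\\
\gamma=\sum_{q\ge0}(-1)^q\varphi_q\varphi_{q+1},\qquad
\gamma'=\sum_{q\ge0}\varphi_q\varphi_{q+1}.\nonumber
\end{gather}

\begin{lemma}\label{lem:gadget}
We have $\gamma\ge1/(36B^3)$, $\|\sigma\|_\infty\le5d/6$ and
$\|GWh\|_\infty\le d/6$. For $i=t_\mu\in\II$ and $-2N\le\nu<4N$,
\begin{equation}\label{aligned}
(GS_{-s_\nu}h)_i=\gamma\,u_\mu^\top v_\nu,\qquad (|G|\,|Wh|)_i=(GWh)_i=0 .
\end{equation}
Moreover,
\begin{equation}\label{star}
\sigma^*:=\max_{i\in\II}\sigma_i
=\frac{\gamma\,\|UV^\top\|_\infty+\gamma'\,\|\vect(V)\|_1}{12N}.
\end{equation}
\end{lemma}

\begin{proof}
The numbers $\varphi_q$ decrease for $q\ge0$, with $\varphi_0\ge1/(2B+1)$ and
$\varphi_1=\varphi_0B/(B+1)$. Hence
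$\gamma\ge\varphi_1(\varphi_0-\varphi_2)\ge\varphi_1(\varphi_0-\varphi_1)
\ge1/(36B^3)$.

Next we bound $\sigma$. For every $i$,
\begin{equation}\label{partial}
(GS_{-s_\nu}h)_i=\sum_{k\ge0}g_{i-k}\,h_{s_\nu+k}.
\end{equation}
Write $k$ in the form \eqref{rep}. The terms with $\ell=0$ contribute at most
$d$ in modulus. For the others, let
$\varphi(z)=\sum_q\varphi_qz^q=((2+z+z^{-1})/4)^B$. Then
\[
g(z):=\sum_tg_tz^t=\varphi(z^d)\sum_{\mu,j}u_{\mu,j}z^{t_\mu+d-j},\qquad
\varphi(z)\varphi(-z)=\Bigl(\frac{2-z^2-z^{-2}}{16}\Bigr)^B .
\]
The coefficients of $\varphi(z)\varphi(-z)$ have absolute sum $4^{-B}$, so
every coefficient of $\varphi(-z^d)g(z)$ has modulus at most $4^{-B}$. For
fixed $\ell\ge1$ and $j$, the sum over $q$ in \eqref{partial} is
$v_{\nu+\ell,j}$ times such a coefficient. At most $2Nd$ of these factors
$v_{\nu+\ell,j}$ are nonzero. Thus \eqref{partial} has modulus at most
$d+2Nd\,4^{-B}\le2d$, and the first term of \eqref{sigma} is at most $d/2$.

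Furthermore,
\begin{equation}\label{comb}
(GW)_{ik}=w\sum_{\nu':\,s_{\nu'}\le k}g_{i-k+s_{\nu'}},\qquad
(Wh)_k=w\sum_{\nu'}h_{k+s_{\nu'}},
\end{equation}
where $-2N\le\nu'<4N$. Along a progression with difference $D$, the entries
of $g$, and those of $h$, cancel in consecutive pairs. Both quantities in
\eqref{comb} therefore have modulus at most $2w$. Each of the last two terms
of \eqref{sigma} is then at most $2w\cdot2Nd=d/6$, and so is $|GWh|$.

Now let $i=t_\mu$, with $\mu$ even and $0\le\mu<2N$. The general term of
\eqref{partial} is
\[
(-1)^q\varphi_q\varphi_{q+1}\,u_{\mu-\ell,j}\,v_{\nu+\ell,j}.
\]
For $\ell\ge1$ the terms with $q$ and $-1-q$ cancel. The terms with $\ell=0$
and $q\ge0$ sum to $\gamma u_\mu^\top v_\nu$.

If $k\ge0$ and $g_{i-k}\ne0$, then $0\le\ell\le\mu$. In that case
$(Wh)_k=w(-1)^q\varphi_q\sum_{\nu'}v_{\nu'+\ell,j}=0$, because the index
$\nu'+\ell$ covers $[0,2N)$. This proves \eqref{aligned}.

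Finally, let $k=s_\nu+qd+j$ with $0\le\nu<2N$. The terms of the first sum in
\eqref{comb} are $\varphi_{q+1}u_{\mu+\nu'-\nu,j}$. Those with $\nu'<\nu$ add
up to $\varphi_{q+1}(u_{0,j}+\cdots+u_{\mu-1,j})=0$. The term with $\nu'=\nu$
is present exactly when $q\ge0$, and there are no later terms. Since
$|u_{\mu,j}|=1$, it follows that
$(|GW|\,|h|)_i=w\gamma'\sum_\nu\|v_\nu\|_1$. Hence
\[
\sigma_i=w\sum_{\nu=0}^{2N-1}\bigl(\gamma\,|u_\mu^\top v_\nu|+\gamma'\|v_\nu\|_1\bigr).
\]
Each row of $V$ occurs twice in this sum, which gives \eqref{star}.
\end{proof}

\subsection{Condition numbers}

Without regularization we obtain an exact identity. Note that the matrix
depends only on $U$ and the right-hand side only on $V$.

\begin{theorem}\label{th:exact}
Let $U$ and $V$ be as in Subsection \ref{sec:gadget}. For $A=I-G-W$,
$b=h+d\sum_{i\in\II}e_i$ and $\lambda=0$,
\[
\mR(A,b)=2+\frac{\sigma^*}{d}
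=2+\frac{\gamma\,\|UV^\top\|_\infty+\gamma'\,\|\vect(V)\|_1}{12Nd}.
\]
\end{theorem}

\begin{proof}
By (S1) and (S2), $G^2=W^2=GWG=0$. Therefore $A$ is nonsingular and
\begin{equation}\label{inverse}
A^{-1}=I+G+W+GW+WG+WGW .
\end{equation}
Only nonzero data contribute to $\rho$. Write $A=a_0I-G-W$ and $b=h+y$, and
regard $a_0$, the nonzero diagonals of $G$ and $W$, and the nonzero entries
of $h$ and $y$ as variables. By (S1) and (S2), the solution of
$a_0x=b+Gx+Wx$ is
\[
x=\begin{cases}
h/a_0&\text{on }I_3,\\
Wh/a_0^2&\text{on }I_0,\\
z:=y/a_0+GWh/a_0^3&\text{on }I_5,\\
Wz/a_0&\text{on }I_1\cup I_2,\\
0&\text{on }I_4 .
\end{cases}
\]
At the given data, Lemma \ref{lem:gadget} shows that $z_i=d$ on $\II$ and
$|z_i|\le d/6$ elsewhere. Hence $\|x\|_\infty=d$.

Differentiate $z$ with respect to $y$, $a_0$, $W$, $h$ and $G$. The last
three groups of data give the three terms of \eqref{sigma}, so
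\[
\rho=|y|+|y+3GWh|+\sigma\qquad\text{on }I_5 .
\]
Thus $\rho_i=2d+\sigma_i\le3d$ on $\II$, and $\rho_i\le d/2+5d/6<2d$ on the
rest of $I_5$. On $I_3$ we have $\rho=2|h|\le2$, on $I_0$ we have
$\rho\le4W|h|\le1$, and on $I_4$ we have $\rho=0$. On $I_1\cup I_2$ the
product rule gives $\rho_i\le\|W\|_\infty(3d+2\|z\|_\infty)\le5d/4$.
Consequently $\|\rho\|_\infty=2d+\sigma^*$.
\end{proof}

\begin{example}
Take $N=d=1$ and $U=V=[1]$. Then $B=1$, $\gamma=\gamma'=1/8$, $n=144$ and
$\II=\{128\}$. As a function of the nonzero data,
\[
x_{128}=b_{128}/a_0+a_{128}(a_{-80}b_{80}+a_{-84}b_{84})/a_0^3 .
\]
Here $a_0=b_{128}=1$, $a_{128}=-1/4$, $a_{-80}=a_{-84}=-1/24$ and
$b_{80}=-b_{84}=1/2$. This gives $x_{128}=1$ and $\rho_{128}=2+1/48$, the
value in Theorem \ref{th:exact}.
\end{example}

The matrix in Theorem \ref{th:exact} contains shifts in both directions. A
triangular matrix contains shifts in one direction only, but for $\lambda>0$
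the residual term $S_{-t}r$ in \eqref{rho} supplies the other. Let
\[
E=G+W^\top=\sum_{t\ge n/2}f_tS_t,\qquad \eta=n^{-C_0},
\]
where the integer $C_0$ is a sufficiently large absolute constant. We write
$O^*(\eta^k)$ for a quantity whose entries are bounded by $n^c\eta^k$, with
an absolute constant $c$ that does not depend on $C_0$.

Take $A=I+\eta E$ and $\lambda=1$. Since $E^2=0$, we have $A^{-1}=I-\eta E$.
Any vector $x$ is therefore the solution of \eqref{tik} for the right-hand
side
\begin{equation}\label{bx}
b(x)=Ax+A^{-\top}x=2x+\eta(E-E^\top)x,
\qquad\text{with}\quad r=x-\eta E^\top x .
\end{equation}

\begin{lemma}\label{lem:tri}
Let $A=I+\eta E$, $\lambda=1$ and $b=b(x)$, where $x$ is supported in
$[n/2,n)$ and $\|x\|_\infty\le3$. Then $\rho=|x|+O^*(\eta)$. For $i\ge n/2$,
\[
\rho_i=|x_i|+\tfrac14\eta^2Q_i(x)+O^*(\eta^3),
\]
where
\[
Q_i(x)=\Bigl(\sum_t|f_t|\,|ES_{-t}x|+2|EE^\top x|+|E|\,|E^\top x|
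+|EE^\top|\,|x|\Bigr)_i-2(EE^\top)_{ii}|x_i| .
\]
If $i\in\II$, and $y$ is supported in $\II$ with $\one^\top y=0$, then
$Q_i(h+y)=\sigma_i+Q_i(y)$.
\end{lemma}

\begin{proof}
From $P^{-1}=2I+\eta(E+E^\top)+\eta^2E^\top E$ we get
\begin{align*}
P&=\tfrac12I-\tfrac14\eta(E+E^\top)+\tfrac18\eta^2(EE^\top-E^\top E)+O^*(\eta^3),\\
PA^\top&=\tfrac12I+\tfrac14\eta(E^\top-E)-\tfrac18\eta^2(EE^\top+E^\top E)+O^*(\eta^3).
\end{align*}
For $t\ge n/2$ we have $S_tx=0$ and $S_{-t}E^\top=0$. By Lemma \ref{lem:J}
and \eqref{bx}, the column of $J$ belonging to $a_t$ is
$\eta f_tPS_{-t}x$, and the column belonging to $a_0$ is $-2\eta PE^\top x$.
Both are $O^*(\eta)$, and $|PA^\top|\,|b|=|x|+O^*(\eta)$. This is the first
assertion.

Let $i\ge n/2$. Row $i$ of $E^\top$ vanishes, and so does row $i$ of $S_{-t}$
for $t\ge n/2$. Up to $O^*(\eta^3)$, the $i$th entries of the two columns are
therefore $-\frac14\eta^2f_t(ES_{-t}x)_i$ and $\frac12\eta^2(EE^\top x)_i$.
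On the first half of the index range, $b$ equals $-\eta E^\top x$, and row
$i$ of $PA^\top$ agrees with that of $-\frac14\eta E$ up to $O^*(\eta^3)$. On
the second half, $b$ equals $2x$, and the row agrees with that of
$\frac12I-\frac18\eta^2EE^\top$ up to $O^*(\eta^3)$. Adding absolute values
gives the expansion of $\rho_i$.

Now let $i=t_\mu\in\II$. On vectors supported in $I_3$, the matrix $E^\top$
acts as $W$, and $S_{-t}$ acts as zero for $t\in I_5$. On vectors supported
in $I_0$, row $i$ of $E$ acts as row $i$ of $G$, because $W^\top$ maps $I_0$
into $I_3\cup I_4$. Together with \eqref{aligned}, this shows that
$Q_i(h)=\sigma_i$ and that the second and third terms of $Q_i$ vanish at $h$.
Those two terms are seminorms, so they have the same value at $h+y$ as at
$y$. The last two terms are additive, since $h$ and $y$ have disjoint
supports.

For the first term, it suffices to show that for each $t$ with $f_t\ne0$ one
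of $(ES_{-t}h)_i$ and $(ES_{-t}y)_i$ is zero. By \eqref{aligned} the former is
zero unless $t=s_\nu$ with $0\le\nu<2N$. For such $t$ we have $GS_{-t}y=0$ by
(S1) and (S2), and
\[
(W^\top S_{-s_\nu}y)_i=w\sum_{\nu'=-2N}^{4N-1}y_{t_{\mu+\nu-\nu'}}
=w\,\one^\top y=0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:reg}
Let $U$ and $V$ be as in Subsection \ref{sec:gadget}, with $N$ even, and let
$\lambda=1$. Put
\[
A_{\rm full}=\eta^{-1}(I-G-W),\qquad A_{\rm tri}=I+\eta E .
\]
There are vectors $b_1,b_2,b_3$, and a number $\xi>0$ that depends only on
$U$, such that each of
\begin{equation}\label{three}
d\bigl(\mR(A_{\rm full},b_1)-2\bigr),\qquad
4\eta^4\,\cR(A_{\rm tri},b_2),\qquad
4\eta^{-2}\bigl(\xi\,\mR(A_{\rm tri},b_3)-2\bigr)
\end{equation}
differs from $\sigma^*$ by at most $1/n$. All the data are rational numbers
of $O(\log n)$ bits. After polynomial time work on $U$, the three vectors can
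be formed from $V$ in $O(n)$ operations.
\end{theorem}

\begin{proof}
It suffices to show that each number in \eqref{three} is
$\sigma^*+O^*(\eta)$, and then to take $C_0$ large.

Let $A$ and $b_1=b$ be as in Theorem \ref{th:exact}. By scaling,
$\mR(A_{\rm full},b_1)$ is the condition number of $(A,b)$ with parameter
$\eta$. Equation \eqref{inverse} gives $\|A^{-1}\|_2\le n$, so
\[
\|(A^\top A+\eta^2I)^{-1}-(A^\top A)^{-1}\|_2\le n^4\eta^2 .
\]
By \eqref{rho}, $x$ and $\rho$ differ by $O^*(\eta^2)$ from their values at
parameter $0$. The first claim now follows from Theorem \ref{th:exact}.

For the second, let $x=h+z$ and $b_2=b(x)$, where $z_i=\eta^6$ on $\II$ and
$z_i=\eta^3$ elsewhere. The matrix $J$ is linear in $x$, with coefficients
$O^*(1)$. Hence $\rho$ differs by $O^*(\eta^3)$ from its value at $x=h$.
Lemma \ref{lem:tri} with $y=0$ gives
\[
4\eta^4\rho_i/|x_i|=\sigma_i+O^*(\eta),\qquad i\in\II .
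\]
The nonzero entries of $h$ have modulus at least $4^{-B}/(2d)\ge1/n$. So for
$i\notin\II$ we have $|x_i|\ge\eta^3$ and $\rho_i\le2$, and
$4\eta^4\rho_i/|x_i|\le8\eta$. This proves the second claim.

For the third, let $y$ be supported in $\II$ with $y_{t_{2\mu}}=2(-1)^\mu$.
Its entries sum to zero because $N$ is even. Put
\[
\tilde y_i=y_i\bigl(1-\tfrac18\eta^2Q_i(y)\bigr)\quad(i\in\II),\qquad
\xi=\|\tilde y\|_\infty,\qquad b_3=b(h+\tilde y),
\]
with $\tilde y_i=0$ outside $\II$. Then $\|x\|_\infty=\xi$. For $i\in\II$ we
have $|\tilde y_i|=2-\frac14\eta^2Q_i(y)$ and
$Q_i(h+\tilde y)=Q_i(h+y)+O^*(\eta^2)$. Lemma \ref{lem:tri} yields
\[
\rho_i=2+\tfrac14\eta^2\sigma_i+O^*(\eta^3)\quad(i\in\II),\qquad
\rho_i\le1+O^*(\eta)\quad(i\notin\II),
\]
which proves the third claim.

The bound on the number of bits follows from $4^B<8N$. Both $b_2$ and $b_3$
equal $2h-\eta Wh$ plus a vector that depends only on $U$. By \eqref{comb},
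$Wh$ is obtained from prefix sums in $O(n)$ operations.
\end{proof}

\subsection{Bounds for condition number estimators}

We can now prove the main result.

\begin{theorem}\label{th:lower}
Fix a rational $\lambda>0$, and let $0<\theta\le1$ and $\delta>0$. Under
Hypothesis \ref{hyp}, none of the following estimators exists.
\begin{itemize}
\item[\rm(a)] An estimator of $\mR$ for Toeplitz matrices, with accuracy
$n^{-\theta}$ and query time $O(n^{1+\theta-\delta})$.
\item[\rm(b)] An estimator of $\cR$ for lower triangular Toeplitz matrices
with $\|A\|_2\|A^{-1}\|_2\le2$, with accuracy $n^{-\theta}$ and query time
$O(n^{1+\theta-\delta})$.
\item[\rm(c)] An estimator of $\mR$ for the matrices in {\rm(b)}, with
accuracy $n^{-2C_0-1}$ and query time $O(n^{2-\delta})$.
\end{itemize}
This remains true if the data are restricted to rational numbers of
$O(\log n)$ bits. Parts {\rm(a)} and {\rm(b)} also hold for Hankel matrices.
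\end{theorem}

\begin{proof}
By the two invariances noted after Lemma \ref{lem:J}, we may take $\lambda=1$
and consider only Toeplitz matrices. In case (c) put $\theta=1$. We may
assume that $\delta<\theta$.

Suppose that one of the estimators exists. The matrix $A_{\rm tri}$ belongs
to the class in (b), since $\eta\|E\|_2\le1/3$. In \eqref{three} we have
\[
\mR(A_{\rm full},b_1)\le3,\qquad 4\eta^4\cR(A_{\rm tri},b_2)\le d,\qquad
\xi\,\mR(A_{\rm tri},b_3)\le3 .
\]
So in each case Theorem \ref{th:reg} gives a procedure with the following
properties, for some constant $C\ge2$. It preprocesses $U$ in time $O(n^C)$.
Given $V$, it takes time $O(n^{1+\theta-\delta})$ and returns $\sigma^*$ with
absolute error at most $13d\,n^{-\theta}$, with probability at least $2/3$.

Consider an instance of Max-IP with $K$ large, and let
\[
d=d_0+1,\qquad N=2\lceil K^{1/C}\rceil,\qquad N'=\lceil N^{\theta-\delta/2}\rceil .
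\]
Then $2N'\le N\le K$. If $d>N^{\delta/8}$, testing all pairs takes time
$d^{O(1)}$. Assume therefore that $d\le N^{\delta/8}$. To absorb the
preprocessing we use the standard device of splitting the lists, as in
\cite{ARW}. Divide $\mathcal P$ into groups of $N$ vectors and $\mathcal P'$
into groups of $N'$ vectors, repeating vectors to fill the last groups.

For a group in $\mathcal P$, let $U$ have the rows $u(p)=[1;\,2p-\one]$. For
each $p'$ in a group in $\mathcal P'$, form
\[
v(p')=\frac1{2d}\,[\one^\top p';\ p'],\qquad
\hat v(p')=\frac1{2d}\,[\one^\top p'-2\tau+2;\ p'] .
\]
These vectors have entries in $[-1,1]$. Their inner products with $u(p)$ are
$p^\top p'/d$ and $(p^\top p'-\tau+1)/d$. Hence
\[
|u(p)^\top v(p')|+|u(p)^\top\hat v(p')|
=\frac{\tau-1+2\max\{p^\top p'-\tau+1,\,0\}}{d}.
\]
Let $V$ contain each of these $2N'$ vectors $R=\lfloor N/(2N')\rfloor\ge
N/(4N')$ times, and let its remaining rows be zero. If no pair from the two
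groups has $p^\top p'\ge\tau$, then $\|UV^\top\|_\infty=RN'(\tau-1)/d$.
Otherwise this norm is larger by at least $2R/d$.

By \eqref{star}, in the first case $\sigma^*$ has a value that can be
computed from $V$ in $O(n)$ operations. In the second case it exceeds that
value by at least $\gamma/(24dN')$. The ratio of the error $13d\,n^{-\theta}$
to this gap is
\[
O(d^2B^3N^{-\delta/2})=O(N^{-\delta/4}\log^3N),
\]
which tends to zero. So the procedure distinguishes the two cases. We run
$O(\log K)$ independent copies and take medians, so that all pairs of groups
are decided correctly with probability at least $2/3$.

Since $n=O(Nd\log N)$, the total time is, up to a factor $(d\log K)^{O(1)}$,
\[
\frac KN\,N^C+\frac{K^2}{NN'}\,N^{1+\theta-\delta}
=O\bigl(K^2N^{-\delta/2}\bigr)=O\bigl(K^{2-\delta/(2C)}\bigr).
\]
This contradicts Hypothesis \ref{hyp}.
\end{proof}

The next proposition collects the standard upper bounds with which Theorem
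\ref{th:lower} should be compared.

\begin{proposition}\label{pr:upper}
Let $A$ be Toeplitz. After preprocessing, the following hold.
\begin{itemize}
\item[\rm(i)] $\mR$ and $\cR$ can be computed exactly in $O(n^2\log n)$
operations.
\item[\rm(ii)] If $A$ is nonsingular and lower triangular and $\lambda=0$,
then $O(n\log n)$ operations suffice.
\item[\rm(iii)] For $0<\theta\le1$, the structured normwise condition number
has an estimator with accuracy $n^{-\theta}$ and query time
$O(n^{1+\theta/2}\log^2n)$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), apply $J^\top$ to the $n$ unit vectors and use Lemma \ref{lem:fast}.
In (ii) we have $r=0$, and $A^{-1}$ is a lower triangular Toeplitz matrix
that commutes with $S_t$ for $t\ge0$. So \eqref{rho} becomes
$\rho=|A|\,|A^{-1}x|+|A^{-1}|\,|b|$, which needs a bounded number of
convolutions.

The normwise condition number is $\|[a;b]\|_2/\|x\|_2$ times the spectral
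norm of the Jacobian \cite[Theorem 1]{DWQ}. With a random start, the Lanczos
method finds the largest eigenvalue of a positive semidefinite matrix of
order $n$ to relative error $\e$, with probability at least $2/3$, in
$O(\e^{-1/2}\log n)$ steps \cite{KW}. Lemma \ref{lem:fast} now gives (iii).
\end{proof}

\begin{remark}
Consider any modification of the power method \cite[Algorithm 2]{DWQ}, with
restarts, blocks or random starting vectors, that spends $n^{1+o(1)}$
operations per product with $J$ or $J^\top$. Under Hypothesis \ref{hyp}, it
cannot reach accuracy $1/n$ on all Toeplitz problems with $O(n^{1-\delta})$
products. With $n$ products one obtains all of $J$.
\end{remark}

\begin{remark}
In the instances for part (a), $\lambda$ is much smaller than the singular
values of $A$. By Theorem \ref{th:exact}, part (a) holds for $\lambda=0$ as
well. In the instances for (b) and (c), all singular values are close to
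$\lambda$. Proposition \ref{pr:upper}(ii) shows that these two parts fail for
$\lambda=0$.
\end{remark}

\section{Nonlinear Structures}\label{sec:nonlinear}

Cauchy and Vandermonde matrices also have $O(n)$ parameters, and their
formulas in \cite{DWQ} also contain on the order of $n^2$ absolute values. In
this section we show that here the signs can be resolved in large groups.
Throughout, $\lambda>0$ is fixed.

\subsection{Cauchy matrices}

We need two known results. First, a sum of $O(n)$ terms $c_k/(t-t_k)$ or
$c_k/(t-t_k)^2$ can be evaluated at $O(n)$ points other than its poles in
$O(n\log^2n)$ operations \cite{BP}. Second, for $s$ planes in $\R^3$ and
$1\le k\le s$, one can divide $\R^3$ into $O(k^3)$ possibly unbounded
simplices, the interior of each meeting at most $s/k$ of the planes, in time
$O(sk^2)$ \cite{Chazelle}. Geometric partitions have been combined with fast
evaluation before, for example by Moroz and Aronov \cite{MA}.

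\begin{theorem}\label{th:cauchy}
Let $A=[1/(t_i-t_{n+j})]_{i,j=0}^{n-1}$, where the parameters
$t_0,\ldots,t_{2n-1}$ are distinct real numbers. After preprocessing, $x$ and
$\rho$, and hence $\mR$ and $\cR$, can be computed exactly in
$O(n^{7/4}\log^2n)$ operations.
\end{theorem}

\begin{proof}
Let
\[
H=\begin{bmatrix}I&A\\A^\top&-\lambda^2I\end{bmatrix},\qquad X=H^{-1},\qquad
z=\begin{bmatrix}r\\x\end{bmatrix}=X\begin{bmatrix}b\\0\end{bmatrix},\qquad
T=\Diag(t_0,\ldots,t_{2n-1}).
\]
The off-diagonal blocks of $TH-HT$ are $\one\one^\top$ and $-\one\one^\top$,
and its diagonal blocks vanish. With $\alpha=X[\one;0]$ and $\beta=X[0;\one]$
this gives
\begin{equation}\label{disp}
XT-TX=\alpha\beta^\top-\beta\alpha^\top .
\end{equation}
We have $\partial H/\partial t_k=e_ky_k^\top+y_ke_k^\top$, where
$(y_k)_j=H_{jk}/(t_j-t_k)$ for $j\ne k$ and $(y_k)_k=0$. Therefore
\begin{equation}\label{dz}
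\partial z/\partial t_k=-(y_k^\top z)Xe_k-z_kXy_k,\qquad
\partial z/\partial b_k=Xe_k .
\end{equation}
By \eqref{disp} and fast evaluation, $x$, $r$ and all the numbers
$y_k^\top z$ cost $O(n\log^2n)$ operations.

Note that $(T-t_kI)y_k=He_k-H_{kk}e_k$. Modulo the span of $\alpha$ and
$\beta$, equation \eqref{disp} thus gives
\[
(T-t_kI)Xe_k\equiv0,\qquad (T-t_kI)Xy_k\equiv e_k-H_{kk}Xe_k .
\]
Hence $(T-t_kI)^2Xe_k$ and $(T-t_kI)^2Xy_k$ lie in the range of
$F=[\alpha,\beta,T\alpha,T\beta]$. We precompute their coordinates, as well
as $X$ and the vectors $Xy_k$. By \eqref{dz}, any single entry of $J$ then
costs $O(1)$ operations. For each datum $\omega=t_k$ or $\omega=b_k$ we also
obtain a vector $q_\omega\in\R^4$ such that
\[
J_{j\omega}=\frac{F_jq_\omega}{(t_j-t_k)^2},\qquad n\le j<2n,\quad j\ne k .
\]
Here $F_j$ is row $j$ of $F$, and the rows of $J$ are numbered like the
entries of $x$ in $z$.

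Scale each nonzero $F_j$ by a positive factor onto one of the eight facets of
the cube $[-1,1]^4$. On a facet, the sign of $F_jq_\omega$ is that of an
affine function of three variables. Apply the partition theorem with
parameter $n^{1/4}$ on each facet, and locate the points by testing every
simplex. After subdividing large groups, we have $O(n^{3/4})$ groups of at
most $n^{1/4}$ rows; the zero rows of $F$ form groups of their own. For each
group and all but $O(n^{3/4})$ columns $\omega$, we know a sign $\pm$ such
that $|F_jq_\omega|=\pm F_jq_\omega$ throughout the group. All this costs
$O(n^{7/4})$ operations.

For one group, treat entry by entry the exceptional columns and the columns
whose node $t_k$ belongs to a row of the group. This takes $O(n)$ operations.
The other columns contribute $F_j\sum_\omega\pm q_\omega/(t_j-t_k)^2$ to
$\rho_j$, and four fast evaluations give this for all rows of the group.
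Summing over the groups proves the bound.
\end{proof}

\subsection{Vandermonde matrices}

Here we approximate the powers piecewise by polynomials, as in the fast
Laplace transform \cite{Rokhlin}.

\begin{proposition}\label{pr:vdm}
Let $A=[a_j^i]_{i,j=0}^{n-1}$, with parameters $a_j\in[-1,1]$, and fix $c>0$.
After preprocessing, every entry of $x$ and $\rho$ can be computed with error
at most $n^{-c}\|b\|_2$, in $n\log^{O(1)}n$ operations altogether.
\end{proposition}

\begin{proof}
Put $Z=(AA^\top+\lambda^2I)^{-1}$, $A_1=[i\,a_j^{i-1}]$ and $x'=A_1^\top Zb$.
Differentiating $x=A^\top Zb$ gives
\begin{gather*}
J=A^\top ZY+[\Diag(a)\Diag(x'),\,0],\\
Y=\bigl[-(A_1\Diag(x)+A\,\Diag(x'))\Diag(a),\ \Diag(b)\bigr].
\end{gather*}
Cut $[-1,1]$ dyadically towards $\pm1$ into $O(\log n)$ intervals, so that
the concentric disc with twice the diameter of each interval lies in
$|t|\le1+1/n$. On these discs $t^i$ and $it^{i-1}$, $i<n$, are bounded by
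$3n$. Their Taylor polynomials of degree $q$ therefore have error at most
$3n2^{-q}$ on the intervals. Use these polynomials in the leading factors
$A^\top$ and $A_1^\top$ of $x$, $x'$ and $J$. Since $A$, $A_1$ and $Z$ have
norm $n^{O(1)}$, a degree $q=O(\log n)$ gives the required error.

The approximate factors have rank $O(\log^2n)$, and we precompute their
products with $Z$, $ZA$ and $ZA_1$ in factored form. In $O(n\log^2n)$
operations we then obtain approximations to $x$ and $x'$. We also obtain, for
each interval and each datum $\omega$, a polynomial $\pi_\omega$ of degree at
most $q$ whose values at the nodes of the interval approximate column
$\omega$ of $A^\top ZY$. It remains to evaluate
$\sum_\omega|\pi_\omega(a_j)|$ at these nodes. The $n$ diagonal terms of $J$
can be corrected individually afterwards.

Suppose that the sorted nodes of the interval are divided into runs, on whose
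convex hulls $\pi_\omega^{(k+1)}$ does not change sign. Then
$\pi_\omega^{(k)}$ is monotone on each hull. One binary search per run gives
the same property for $\pi_\omega^{(k)}$, with at most $q$ new cuts.
Descending from the constant $\pi_\omega^{(q)}$, we find $O(q^2)$ runs on
which $\pi_\omega$ does not change sign, in $\log^{O(1)}n$ operations. Finally
we sweep through the nodes, maintaining the coefficients of
$\sum_\omega\pm\pi_\omega$ and updating them at the ends of the runs.
\end{proof}

Both condition numbers are at least $1$. So Proposition \ref{pr:vdm} gives
$\mR$ to any inverse polynomial relative accuracy when
$\|b\|_2\le n^{O(1)}\|x\|_\infty$, and it gives $\cR$ when
$\|b\|_2\le n^{O(1)}\min_i|x_i|$. The Toeplitz instances of Theorem
\ref{th:reg} satisfy the corresponding conditions.

\section{SCE for the Tikhonov Regularization Problem}\label{sec:sce}

Componentwise SCE \cite[Algorithm 4 and Section 5.3]{DWQ} draws directions
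$\zeta_1,\ldots,\zeta_k$ and estimates the sensitivity of $x_i$ from the
samples $(J\zeta_1)_i,\ldots,(J\zeta_k)_i$. With orthonormalized Gaussian
directions it measures the $2$-norm of row $i$ of $J$, whereas $\rho_i$ is
the $1$-norm. Indyk's use of the Cauchy distribution \cite{Indyk} removes
this discrepancy.

\begin{proposition}\label{pr:sce}
For Toeplitz or Hankel matrices and $0<\e<1$, both $\mR$ and $\cR$ have
estimators with accuracy $\e$ and query time $O(\e^{-2}n\log^2n)$.
\end{proposition}

\begin{proof}
If $\zeta$ has independent standard Cauchy entries, then $(J\zeta)_i$ is
$\rho_i$ times a standard Cauchy variable. The modulus of such a variable has
median $1$ and positive density there. By Hoeffding's inequality, the median
of $k=O(\e^{-2}\log n)$ independent values $|(J\zeta)_i|$ has relative error
at most $\e$ with probability at least $1-1/(3n)$. Take a union bound over
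$i$ and use Lemma \ref{lem:fast}.
\end{proof}

Theorem \ref{th:lower} leaves room to replace $\e^{-2}$ by $\e^{-1}$. The
usual Gaussian argument for linear sketches shows, without any hypothesis,
that another sampling distribution or another statistic will not achieve this
for the individual components.

\begin{proposition}\label{pr:scelower}
Let $A=\one\one^\top/n$, $\lambda=1$ and $100/\sqrt n\le\e\le1/10$, and fix
$i$. Let $\zeta_1,\ldots,\zeta_k$ have any joint distribution that does not
depend on $b$. Suppose that a function of these directions and of
$(J\zeta_1)_i,\ldots,(J\zeta_k)_i$ approximates $\rho_i$ with relative error
at most $\e$ and probability at least $2/3$, for every $b$. Then
$k\ge1/(200\e^2)$.
\end{proposition}

\begin{proof}
Here $P=I-A/2$, $PA^\top=A/2$, $\|x\|_1\le\frac12\|b\|_1$ and
$\|r\|_1\le\frac32\|b\|_1$. By \eqref{rho}, $\rho_i$ is a norm of $b$ with
\[
\frac{\|b\|_1}{2n}\le\rho_i\le\frac{2\|r\|_1+\|x\|_1}{n}+\frac{\|b\|_1}{2n}
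\le\frac{4\|b\|_2}{\sqrt n}.
\]
Let $b$ have independent $\mathcal N(0,s^2)$ entries, where $s=1$ or
$s=1+5\e$. The mean of $\rho_i$ is $s\bar\rho$ with $\bar\rho>0.39$. Its
variance is at most $16s^2/n$, by the Gaussian Poincar\'e inequality.
Chebyshev's inequality shows that the estimate lies in
$[(1-\e)^2s\bar\rho,\,(1+\e)^2s\bar\rho]$ with probability at least $0.64$.
The intervals for the two values of $s$ are disjoint. So the two joint laws
of the directions and samples have total variation distance at least $1/4$.

Given the directions, the samples are $k$ linear functionals of $b$. Hence
the relative entropy of the second law with respect to the first is at most
$\frac k2(s^2-1-2\ln s)\le25k\e^2$, where $s=1+5\e$. Pinsker's inequality
gives $1/16\le25k\e^2/2$.
\end{proof}

\section{Concluding Remarks}

We constructed Toeplitz Tikhonov problems whose structured mixed and
componentwise condition numbers encode the infinity norm of a low rank
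matrix. Under Hypothesis \ref{hyp}, accuracy $1/n$ then requires time
$n^{2-o(1)}$ after any polynomial time preprocessing, which direct evaluation
attains. Almost linear time is possible for accuracy $n^{-o(1)}$, and under
the same hypothesis it is impossible for accuracy $n^{-\theta}$ with fixed
$\theta>0$.

Two questions remain open. For $0<\theta<1$ we have not determined the
exponent of the cost, which conditionally lies between $1+\theta$ and
$\min\{1+2\theta,2\}$. Also, our construction depends on the truncation at
the boundary of a Toeplitz matrix, so it does not cover circulant structure.

\begin{thebibliography}{99}\small

\bibitem{AASW} A. Abboud, S. Akmal, R. Safier and N. Wallheimer, Lower bounds
for structured OMv, APSP, and triangle detection, arXiv:2611.39095, 2026.

\bibitem{ARW} A. Abboud, A. Rubinstein and R. Williams, Distributed PCP
theorems for hardness of approximation in P, Proc. FOCS, 2017.

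\bibitem{BIS} A. Backurs, P. Indyk and L. Schmidt, On the fine-grained
complexity of empirical risk minimization: kernel methods and neural
networks, Proc. NIPS, 2017.

\bibitem{BP} D. Bini and V. Y. Pan, \emph{Polynomial and Matrix Computations,
Vol.~1}, Birkh\"auser, 1994.

\bibitem{BG} A. B\"ottcher and S. Grudsky, Structured condition numbers of
large Toeplitz matrices are rarely better than usual condition numbers,
Numer. Linear Algebra Appl. 12 (2005), 95--102.

\bibitem{Chazelle} B. Chazelle, Cutting hyperplanes for divide-and-conquer,
Discrete Comput. Geom. 9 (1993), 145--158.

\bibitem{CLTW} D. Chu, L. Lin, R. C. E. Tan and Y. Wei, Condition numbers and
perturbation analysis for the Tikhonov regularization of discrete ill-posed
problems, Numer. Linear Algebra Appl. 18 (2011), 87--103.

\bibitem{DDM} J. Demmel, B. Diament and G. Malajovich, On the complexity of
computing error bounds, Found. Comput. Math. 1 (2001), 101--125.

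\bibitem{DWQ} H.-A. Diao, Y. Wei and S. Qiao, Structured condition numbers of
structured Tikhonov regularization problem and their estimations,
arXiv:1601.02333, 2016.

\bibitem{Elden} L. Eld\'en, An efficient algorithm for the regularization of
ill-conditioned least squares problems with triangular Toeplitz matrix, SIAM
J. Sci. Statist. Comput. 5 (1984), 229--236.

\bibitem{FO} \emph{The fine-grained complexity of bounded-variable
first-order queries revisited}, preprint, arXiv:2612.20017, December 2026.

\bibitem{GK} I. Gohberg and I. Koltracht, Mixed, componentwise, and
structured condition numbers, SIAM J. Matrix Anal. Appl. 14 (1993), 688--704.

\bibitem{Hager} W. W. Hager, Condition estimates, SIAM J. Sci. Statist.
Comput. 5 (1984), 311--316.

\bibitem{HH} D. J. Higham and N. J. Higham, Backward error and condition of
structured linear systems, SIAM J. Matrix Anal. Appl. 13 (1992), 162--175.

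\bibitem{Indyk} P. Indyk, Stable distributions, pseudorandom generators,
embeddings, and data stream computation, J. ACM 53 (2006), 307--323.

\bibitem{KKM} T. Kailath, S.-Y. Kung and M. Morf, Displacement ranks of
matrices and linear equations, J. Math. Anal. Appl. 68 (1979), 395--407.

\bibitem{KL} C. S. Kenney and A. J. Laub, Small-sample statistical condition
estimates for general matrix functions, SIAM J. Sci. Comput. 15 (1994),
36--61.

\bibitem{KW} J. Kuczy\'nski and H. Wo\'zniakowski, Estimating the largest
eigenvalue by the power and Lanczos algorithms with a random start, SIAM J.
Matrix Anal. Appl. 13 (1992), 1094--1122.

\bibitem{MA} G. Moroz and B. Aronov, Computing the distance between
piecewise-linear bivariate functions, ACM Trans. Algorithms 12 (2016).

\bibitem{Rokhlin} V. Rokhlin, A fast algorithm for the discrete Laplace
transformation, J. Complexity 4 (1988), 12--32.

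\bibitem{Rump} S. M. Rump, Structured perturbations, Parts I and II, SIAM J.
Matrix Anal. Appl. 25 (2003), 1--30 and 31--56.

\bibitem{TBR} C. Turnes, D. Balcan and J. Romberg, Superfast Tikhonov
regularization of Toeplitz systems, arXiv:1302.6945, 2013.

\bibitem{Williams} R. Williams, A new algorithm for optimal 2-constraint
satisfaction and its implications, Theoret. Comput. Sci. 348 (2005),
357--365.

\end{thebibliography}

\end{document}
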